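# Predicting the Boolean Penalty Iteration Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first Boolean Penalty algorithm of Mauricio and Maculan solves a constrained 0–1 program by iterating a nondecreasing, nonexpansive map of the real line. We prove that deciding whether it stops within a given number of steps is PSPACE-complete for linear data, all numbers being written in binary. This holds even if every subproblem met is solved by its linear relaxation. Hardness therefore extends to the continuous level-set iteration, and to gradient descent on a convex function of one variable with Lipschitz derivative. The Boolean and continuous iterations differ once errors are allowed. A #P oracle confines the continuous count to two consecutive integers. It gives the Boolean count with error $1+\Lambda/2$, where $\Lambda$ is the logarithm of the first step divided by the tolerance. For each fixed $\gamma\in(0,1)$, error $1+\Lambda^{1-\gamma}$ in the Boolean count is PSPACE-hard, even for knapsack problems.

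**Key words:** 0–1 programming; Discrete penalty; Level-set method; PSPACE-completeness

## 1. Introduction

We study the number of steps taken by the Boolean Penalty method of Mauricio and Maculan [13] on the problem

$$\text{(P):}\quad f^*=\min\{f(x): F_i(x)\le 0,\ i=1,\dots,m,\ x\in B^n=\{0,1\}^n\}.$$

Put $H(x;t)=\max\{f(x)-t,F_1(x),\dots,F_m(x)\}$. The Boolean Penalty and its continuous counterpart are

$$h^r(t)=\min_{x\in B^n}H(x;t),\qquad h(t)=\min_{x\in[0,1]^n}H(x;t).$$

Algorithm 3.1 of [13] repeats $t:=t+h^r(t)$ until $h^r(t)\le\varepsilon$, and returns the last minimizer. With $h$ in place of $h^r$, this is a basic level-set iteration of convex programming; see [2, 12]. Theorem 6 of [13] bounds the number of steps by $(f^*-t_0)/\varepsilon$, which can be exponential in the length of the data. Can the true number of steps, or the point returned, be found without making the steps? One might expect so, because the algorithm remembers a single number, and two orbits can neither cross nor move apart.

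Such questions have been studied for algorithms with a richer state. Counting simplex iterations is NP-hard [4], and predicting the simplex path is PSPACE-complete for some pivoting rules [1, 7]. For the rule that follows a one-parameter family of programs, however, membership in the path is decidable in polynomial time [1]. PSPACE-hardness is also known for online gradient descent in high dimension [3] and for iterated non-monotone piecewise linear bijections [5]. The hardness results of [6] for gradient descent use nonconvex functions of two variables.

The closest work is Kawamura's theorem that a scalar Lipschitz differential equation can have a PSPACE-complete solution [10]. We borrow his idea of a computation in which digits influence only less significant digits. His equation depends on time, and its right-hand side oscillates. Our map must be autonomous, nonexpansive and convex, and it must be the value function of a linear program of polynomial size. Meeting these requirements together is the main work below. We know of no earlier PSPACE-hardness result for the iteration of such a map.

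Section 2 compares the number of steps with an integral and derives upper bounds on its complexity. Section 3 constructs linear problems with prescribed iterates. Section 4 proves the hardness results, and Section 5 collects the resulting classification.

## 2. The iteration count

### 2.1. DEFINITIONS

From now on $f$ and the $F_i$ are affine with rational coefficients, and (P) is feasible. All numbers are written in binary. Let $\bar f$ be the optimal value of the linear relaxation.

Let $g$ be either $h$ or $h^r$. It is nonincreasing and 1-Lipschitz, and its least root is $\bar f$ or $f^*$, respectively. Moreover, $h$ is convex [13, Section 2.1]. Hence $t\mapsto t+g(t)$ is nondecreasing, and an orbit starting below the least root never passes it.

**DEFINITION 2.1.** Given rationals $t_0$ and $\varepsilon$ with $g(t_0)>\varepsilon>0$, put

$$t_{k+1}=t_k+g(t_k),\qquad K_g=\min\{k:g(t_k)\le\varepsilon\},\qquad \Lambda=\ln\frac{g(t_0)}{\varepsilon}.$$

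We write $K$ for $K_h$ and $K^r$ for $K_{h^r}$. To *estimate a count with error $e$* is to output a rational within $e$ of it.

Multiplying $f$, the $F_i$, $t_0$ and $\varepsilon$ by a common denominator does not change the counts. We may thus take integer data when convenient. The least $t$ with $g(t)\le\varepsilon$ is

$$t_\varepsilon=\min\{f(x):F_i(x)\le\varepsilon\ \forall i\}-\varepsilon,\tag{1}$$

where $x$ ranges over $[0,1]^n$ or $B^n$, respectively.

### 2.2. INTEGRAL ESTIMATES

Comparing an iteration with a flow is a classical device; see [11]. We need the following explicit form.

**THEOREM 1.** *Let $I=\int_{t_0}^{t_\varepsilon}dt/g(t)$.*

*(i) For both penalties, $I-\Lambda\le K_g<I+1$.*

*(ii) Let $g=h$, let $j$ be an integer with $4\Lambda(\Lambda+1)\le j<K$, and put*

$$\hat K=j+\int_{t_j}^{t_\varepsilon}\frac{dt}{h(t)}-\frac12\ln\frac{h(t_j)}{\varepsilon}.$$

*Then $\hat K-\frac16\le K\le\hat K+\frac76$.*

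*Proof.* Write $g_k=g(t_k)$, and note that $t_{K_g-1}<t_\varepsilon\le t_{K_g}$.

(i) The interval $[t_k,t_{k+1}]$ has length $g_k$, and $g\le g_k$ on it. Each complete step thus contributes at least 1 to $I$, so $I>K_g-1$.

For $k<K_g$ put $g'_k=\max\{g_{k+1},\varepsilon\}$. On $[t_k,\min\{t_{k+1},t_\varepsilon\}]$ we have

$$g(t)\ge\max\{g_k-(t-t_k),\,g'_k\}.$$

The reciprocal of the right side has integral $1+\ln(g_k/g'_k)$ over $[t_k,t_{k+1}]$. Summing gives $I\le K_g+\Lambda$.

(ii) The chord of $h$ over $[t_k,t_{k+1}]$ has slope $-a_k$, where $a_k=1-g_{k+1}/g_k$. By convexity, $a_k$ and $L_k=-\ln(1-a_k)$ are nonincreasing. Since $jL_{j-1}\le\ln(g_0/g_j)<\Lambda$, we have

$$L_k\le\alpha:=\frac1{4(\Lambda+1)}\qquad(k\ge j-1).$$

For $k\ge j$ and $t\in[t_k,t_{k+1}]$, convexity gives

$$g_k-a_{k-1}(t-t_k)\le h(t)\le g_k-a_k(t-t_k).$$

If $a=1-e^{-L}$, then $\int_0^{g_k}ds/(g_k-as)=\frac L2+\frac L2\coth\frac L2$. Using $1\le y\coth y\le1+y^2/3$, we obtain

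$$1+\frac{L_k}2\le\int_{t_k}^{t_{k+1}}\frac{dt}{h(t)}\le1+\Big(\frac12+\frac\alpha{12}\Big)L_{k-1}.$$

Put $\Lambda'=\ln(g_j/\varepsilon)$, so that $\Lambda'-\alpha\le\sum_{k=j}^{K-2}L_k\le\Lambda'$. Sum the left inequality over $j\le k\le K-2$ and the right one over $j\le k\le K-1$:

$$K-j-1+\frac{\Lambda'-\alpha}2\le\int_{t_j}^{t_\varepsilon}\frac{dt}{h(t)}\le K-j+\Big(\frac12+\frac\alpha{12}\Big)(\Lambda'+\alpha).$$

The result follows from $\alpha/2\le1/8$ and $\alpha(\Lambda'+\alpha)/12\le1/48$. ∎

### 2.3. UPPER BOUNDS

Theorem 1 reduces approximate counting to integration, whose connection with #P is due to Friedman [8]. We use the theorem $\#\mathrm{PH}\subseteq\mathrm{FP}^{\#\mathrm P}$ of Toda and Watanabe [16]. In particular, strings of polynomial length satisfying a $\mathrm P^{\mathrm{NP}}$ predicate can be counted in polynomial time with a #P oracle.

**THEOREM 2.**

*(i) Given $k$ in binary, both $K\le k$ and $K^r\le k$ are decidable in polynomial space.*

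*(ii) In polynomial time with a #P oracle, one can find $k$ with $K\in\{k,k+1\}$, and one can estimate $K^r$ with error $1+\Lambda/2$.*

*(iii) For $0<\beta\le1$, one can estimate $K$ with error $\beta K$ in time polynomial in the input length and $1/\beta$. The same holds for $K^r$ with an NP oracle.*

*Proof.* (i) With integer data, the Boolean iterates are integers in $[t_0,f^*]$, and $h^r$ can be evaluated by enumeration.

The continuous iterates may be exponentially long, so we use repeated squaring instead. The map $\phi(t)=t+h(t)$ sends $[t_0,\bar f]$ into itself. It is continuous, nondecreasing and piecewise affine. Its breakpoints are coordinates of vertices of a rational polyhedron of polynomial description, so they have polynomial length. A table of pairs $(t,\phi(t))$ containing all breakpoints can therefore be printed in polynomial space.

Given tables of two such maps $\phi_1,\phi_2$, a table of $\phi_1\circ\phi_2$ needs the abscissae of $\phi_2$ and at most one preimage of each abscissa of $\phi_1$. The numbers of entries add, and the lengths of the unreduced fractions grow by a constant factor. This operation uses only arithmetic and comparisons, and runs in space polylogarithmic in the table lengths.

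Tables of $\phi^k$ and $\phi^{k+1}$ require $O(\log k)$ compositions, and all intermediate tables have at most exponential length. Recomputing their bits on demand, we test $t_{k+1}-t_k\le\varepsilon$ in polynomial space.

(ii) On $[t_0,t_\varepsilon]$ the function $1/g$ is monotone and at most $1/\varepsilon$. Its integral over a subinterval is obtained within $1/12$ by counting the points of an exponentially fine grid under its graph. The theorem of [16] applies to this count. Theorem 1(i) now gives the claim for $K^r$.

For $K$, take a polynomially bounded integer $j\ge4\Lambda(\Lambda+1)$ and make $j$ exact steps. Each step applies an affine map with coefficients of polynomial length, so this takes polynomial time. If the iteration has not stopped, compute $\hat K$ within $1/6$. This confines $K$ to an interval of length $5/3$.

(iii) Make a polynomial number of steps, at least $4(\Lambda+1)/\beta$. If the iteration has not stopped, then $|I-K_g|\le\beta K_g/4$. Use (1) to locate the levels $\varepsilon(1+\beta/4)^i$ of $g$ below $g(t_0)$. These $O(1+\Lambda/\beta)$ optimization problems determine $I$ within a factor $1+\beta/4$. ∎

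## 3. Problems with prescribed iterates

### 3.1. CIRCUITS AND PENALTIES

Consider a Boolean circuit with AND and NOT gates in topological order. Let $z$ have one coordinate in $[0,1]$ for each input and each gate. We use the standard linearization [9]. A gate $o=a\wedge b$ gives

$$z_o-z_a\le0,\qquad z_o-z_b\le0,\qquad z_a+z_b-1-z_o\le0,$$

and a gate $o=\neg a$ gives $\pm(z_o+z_a-1)\le0$. Write these inequalities as $\ell_i(z)\le0$, and put $\nu(z)=\max\{0,\max_i\ell_i(z)\}$. An *evaluation* is a 0–1 vector $z^*$ with $\nu(z^*)=0$.

The first lemma controls the gates at fractional points.

**LEMMA 1.** *Let $z^*$ be an evaluation and $z$ a point of the cube.*

*(i) If $o=a\wedge b$, then $|z_o-z_a^*z_b|\le|z_a-z_a^*|+\nu(z)$.*

*(ii) If the $i$th gate $o$ is reachable only from inputs in a set $S$, then*

$$|z_o-z_o^*|\le3^i\Big(\nu(z)+\sum_{a\in S}|z_a-z_a^*|\Big).$$

*Proof.* (i) If $z_a^*=0$, use $0\le z_o\le z_a+\nu$. If $z_a^*=1$, use $z_b-(1-z_a)-\nu\le z_o\le z_b+\nu$.

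(ii) By (i), the error at an AND gate is at most $\nu$ plus the errors at its arguments. The same is true of a NOT gate. Apply induction. ∎

Next we turn supporting lines into values of the two penalties. Let $U,D$ be affine functions of $z$, and let $M\ge0$ and $0<\kappa_0\le\frac12$. Let $W>0$ satisfy $W\ge D(z^0)$ for some evaluation $z^0$. In the variables $x=(x_0,z)$, take the objective and constraints

$$f=U+D+\frac{2W}{\kappa_0}x_0,\qquad F_0=D-Wx_0,\qquad F_i=F_0+2M\ell_i.\tag{2}$$

The 0–1 point $(1,z^0)$ is feasible.

**LEMMA 2.** *Suppose an evaluation $z^*$ minimizes $D+\kappa U+M\nu$ on the cube for some $\kappa\in[\kappa_0,\frac12]$. Then problem (2) has $h(t)=h^r(t)=D(z^*)$ at $t=U(z^*)$. If $z^*$ is the only minimizer, then $(0,z^*)$ is the only minimizer of $H(\cdot;t)$ on the cube.*

*Proof.* The largest constraint value is $F_0+2M\nu$. Hence

$$H(x;t)\ge\kappa(f-t)+(1-\kappa)(F_0+2M\nu)\ge D+\kappa U+M\nu-\kappa t+Wx_0\ge D(z^*).$$

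Equality holds at $(0,z^*)$. Equality at any point requires $x_0=0$ and a minimizing $z$. ∎

We also need a clock whose exponentially many values all have supporting lines. Rapidly growing weights provide one, as in the classical exponential examples of parametric programming [14].

Fix integers $0\le k_0<q$, and put $Q=2^q$ and $R=4Q$. A time $T\in\{0,\dots,Q-1\}$ is encoded by the binary digits $b_0,\dots,b_{q-1}$ of $Q-1-T$. Define

$$\psi(T)=2(Q-1-T)+\sum_{k\ge k_0}R^kb_k\Big(1+2\sum_{l<k}2^lb_l\Big),\qquad\theta(T)=2+2\sum_{k\ge k_0}R^kb_k.$$

Then $0\le\psi(T)\le\psi(0)$ and $2\le\theta(T)\le R^q-1$.

Suppose the circuit contains inputs $b_k$ and gates $z_{kl}=b_k\wedge b_l$. Put $\tau(z)=Q-1-\sum_k2^kb_k$. Let $\Psi(z)$ be the affine function obtained from $\psi$ by writing $\tau(z)$ for $T$ and $z_{kl}$ for $b_kb_l$.

**LEMMA 3.** *Let $z^*$ be an evaluation with time $T$. For every $z$ in the cube,*

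$$\Psi(z)+\theta(T)\tau(z)\ge\psi(T)+\theta(T)T+\frac12\sum_{k\ge k_0}|b_k-b_k^*|-R^q\nu(z).$$

*Proof.* Up to a constant, the left side is $\sum_{k\ge k_0}R^kV_k(z)$, where

$$V_k(z)=b_k+2\sum_{l<k}2^lz_{kl}-2b_k^*\sum_l2^lb_l.$$

If $b_k^*=0$, then $V_k(z)\ge b_k$ and $V_k(z^*)=0$. If $b_k^*=1$, then $z_{kl}\ge b_k+b_l-1-\nu$ gives

$$V_k(z)\ge-b_k-2(2^k-1)(1+\nu)-2\sum_{l>k}2^lb_l,$$

with equality at $z^*$. In both cases

$$V_k(z)-V_k(z^*)\ge|b_k-b_k^*|-Q\Big(\nu+\sum_{l>k}|b_l-b_l^*|\Big).$$

Multiply by $R^k$ and sum, using $Q\sum_{k<l}R^k\le R^l/2$. ∎

For the Boolean Penalty alone, supporting lines are unnecessary and one constraint suffices. Call a finite set of pairs $(u,d)$ of nonnegative integers a *chain* if any two of its pairs satisfy

$$u\le\tilde u\quad\Longrightarrow\quad d\ge\tilde d\ \text{ and }\ u+d\le\tilde u+\tilde d.$$

A *knapsack problem* is a problem (P) with $m=1$ in which the variables have nonnegative coefficients in $f$ and nonpositive coefficients in $F_1$.

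**LEMMA 4.** *Suppose the outputs of a given circuit form a chain containing a pair with $d=0$. In polynomial time one can construct a feasible knapsack problem with $\bar f=0$ and with $h^r(u)=d$ for every pair of the chain.*

*Proof.* Compute the digits of $u+d$ and $d$ with NAND gates. Let $V$ and $D$ be the corresponding binary expansions, viewed as linear forms, and let $C$ be the sum of all their coefficients.

A NAND gate $o$ with arguments $a,b$ is correct exactly when $z_a+z_b+2z_o+s=3$ for a binary slack $s$. The left sides lie between 0 and 5. Adding the equations with weights $6^i$ therefore gives one equivalent equation $w^{\mathsf T}x=w_*$, with $w\ge0$. Add a variable $x_0$ with coefficient $w_*+1$, and set

$$f=V+(2C+1)(w^{\mathsf T}x-w_*),\qquad F_1=D-(2C+1)(w^{\mathsf T}x-w_*).$$

This is a knapsack problem, and the pair with $d=0$ gives a feasible point.

Fix a pair $(u,d)$, so that $u,d\le C$. A binary point violating the equation has $H(x;u)>C$. Any other binary point has $H(x;u)=\max\{\tilde u+\tilde d-u,\tilde d\}$ for some pair of the chain. This is at least $d$, with equality for $(u,d)$ itself.

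Finally, $F_1\le0$ implies $f\ge V+D\ge0$ on the cube. Taking $x_0=w_*/(w_*+1)$ and all other variables zero gives $f=F_1=0$. ∎

### 3.2. A REGISTER PROGRAM

Deciding the truth of a quantified Boolean formula is PSPACE-complete [15]. The next statement is a version, with binary registers, of Kawamura's Lemma 4.7 [10].

**LEMMA 5.** *Given a quantified formula with $r\ge1$ variables, put $P=2r+1$ and $N=(4^{r+1}-1)/3$. There is a function $G(T,c)\in\{-1,0,1\}^P$ of $T\ge0$ and $c\in\{0,1\}^P$, computable in polynomial time from the formula, $T$ and $c$, such that:*

*(i) $G_j$ depends only on $T,c_1,\dots,c_{j-1}$, and $G=0$ for $T\ge N$;*

*(ii) the sequence $c(0)=0$, $c(T+1)=c(T)+G(T,c(T))$ stays in $\{0,1\}^P$, and $c(N)=(0,\dots,0,v)$, where $v$ is the truth value of the formula.*

*Proof.* For a binary word $w$ of length $l\le r$, let $v(w)$ be the value of the formula with its first $l$ variables fixed to $w$. A word of length $l\ge1$ ending in $b$ uses a register named $(l,b)$. The empty word uses an output register. Order the registers by decreasing $l$, with the output last.

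Define programs $\Pi(w,\pm)$ as follows. If $l=r$, the only instruction adds $\pm v(w)$ to the register of $w$. If $l<r$:

1. Run $\Pi(w0,+)$ and $\Pi(w1,+)$.
2. Form the AND or OR of registers $(l+1,0)$ and $(l+1,1)$, according to the next quantifier. Add it with sign $\pm$ to the register of $w$.
3. Run $\Pi(w0,-)$ and $\Pi(w1,-)$.

Suppose the registers of levels greater than $l$ start at zero. By induction, $\Pi(w,\pm)$ keeps them binary and returns them to zero. Its only other effect is to add $\pm v(w)$ to the register of $w$.

The program $\Pi(\emptyset,+)$ has $N$ instructions. Instruction number $T$, counted from zero, is found in polynomial time by descending the recursion. Let $G(T,c)$ be its increment, and put $G=0$ for $T\ge N$. ∎

### 3.3. THE EMBEDDING

Take the clock with $Q=4^{r+1}$ and $k_0=0$, so that $N+1\le Q-2$. A *state* is a pair $s=(T,c)$ with $0\le T\le Q-2$ and $c\in\{0,1\}^P$. Put $s'=(T+1,c+G(T,c))$, which need not be a state. Write $s_T=(T,c(T))$ for the states of the computation. Let $s^0$ and $s^1$ be the two possible values of $s_N$, with last register 0 and 1.

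The following theorem places all states on the line so that one penalty step executes one instruction.

**THEOREM 3.** *From the formula one can construct in polynomial time a feasible linear problem (P) and a polynomial-time computable function $p$ such that, with $d(s)=p(s')-p(s)$, the following hold for all states $s,\tilde s$.*

*(i) We have $h(p(s))=h^r(p(s))=d(s)$. The minimizer of $H(\cdot;p(s))$ on the cube is unique and binary, and $P$ designated coordinates of it are the registers of $s$.*

*(ii) We have $p(s_0)=0$ and $0<p(s^1)-p(s^0)<1<d(s)$. A state with smaller time has smaller $p$.*

*(iii) If $s\ne\tilde s$ and $p(s)\le p(\tilde s)$, then $d(s)>d(\tilde s)$ and $p(s)+d(s)<p(\tilde s)+d(\tilde s)$.*

*Proof.* **(a) The positions.** Put $\Omega(T)=\sum_{S<T}\psi(S)$ and $\Theta(T)=\sum_{S<T}\theta(S)$. These are computable in polynomial time: the range $S<T$ splits into at most $q$ subcubes, and $\psi,\theta$ have degree at most two in the digits.

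Start with a circuit having inputs $b_k,c_j$ and the gates $z_{kl}$. Add gates computing the digits of $\Omega(T)$ from the clock inputs, and let $\hat\Omega(z)$ be the resulting linear form. For a state $s=(T,c^*)$ with evaluation $z^*$, write

$$\rho_0=\sum_k|b_k-b_k^*|,\qquad\rho_j=|c_j-c_j^*|\quad(1\le j\le P).$$

Lemma 1 gives an integer $\Gamma_0$ of polynomial length such that

$$|\hat\Omega(z)-\Omega(T)|\le\Gamma_0(\nu+\rho_0).$$

This bound stays valid when more gates are added. Put

$$\delta=\frac1{16Q^2},\qquad A=8R^q(\Gamma_0+QR^q\delta^{-P}).$$

For $0\le T<Q$ and any integer vector $c$, define

$$p_0=AT+\Omega(T),\qquad p_j=c_j\Big(A-\Theta(T)+T\sum_{1\le i<j}\delta^ic_i\Big)+\frac{T\delta^j}2c_j^2\quad(1\le j\le P).$$

Put $d_j(s)=p_j(s')-p_j(s)$. Then $d_0=A+\psi(T)$. By Lemma 5(i), both $p_j$ and $d_j$ depend only on $T,c_1,\dots,c_j$.

**(b) The affine forms.** Set $\hat p_0=A\tau+\hat\Omega$ and $\hat d_0=A+\Psi$.

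For $j\ge1$, let $\varphi$ be $p_j$ or $d_j$. On states, write $\varphi=\varphi^0+c_j\,\partial\varphi$, where $\varphi^0$ and $\partial\varphi$ depend only on $T,c_1,\dots,c_{j-1}$. Their values are multiples of $\delta^P/2$. Add gates computing, from these inputs only, the digits of their positive and negative parts in this unit. Add also the AND of $c_j$ with each digit of $\partial\varphi$.

The resulting linear form $\hat\varphi$ satisfies, by Lemma 1,

$$\big|\hat\varphi(z)-\varphi(s)-\partial\varphi(s)(c_j-c_j^*)\big|\le\frac\Gamma2\Big(\nu+\sum_{i=0}^{j-1}\rho_i\Big).\tag{3}$$

Here $\Gamma$ is one integer of polynomial length, computed from the circuit and valid for all these forms. We take $\Gamma\ge R^q+1$, and large enough to bound $|p_j|$ and $|d_j|$ on states for $j\ge1$. Finally set

$$\mu=\frac{\delta^P}4,\quad\lambda=\frac\mu{4\Gamma},\quad p=\sum_{j=0}^P\lambda^jp_j,\quad U=\sum_{j=0}^P\lambda^j\hat p_j,\quad D=\sum_{j=0}^P\lambda^j\hat d_j.$$

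Then $U(z^*)=p(s)$ and $D(z^*)=d(s)$. No gate depends on $\lambda$, so these choices are not circular.

**(c) A supporting line at each state.** Fix $s=(T,c^*)$, write $G_i=G_i(s)$, and put

$$e_i=c_i^*+(T+1)G_i,\qquad\eta=\sum_{i=1}^P\delta^ie_i,\qquad\kappa=\frac{\theta(T)-\eta}A.$$

Since $|e_i|\le Q$, we have $|\eta|\le1/(8Q)$ and $1/A\le\kappa\le R^q/A\le1/2$. Let $E_j=\hat d_j+\kappa\hat p_j$. We claim that, on the whole cube,

$$E_j(z)-E_j(z^*)\ge\mu\rho_j-\Gamma\Big(\nu+\sum_{i=0}^{j-1}\rho_i\Big),\qquad0\le j\le P.\tag{4}$$

For $j=0$ we have $E_0=A+\Psi+\theta(T)\tau-\eta\tau+\kappa\hat\Omega$. Use Lemma 3, together with $|\tau-T|\le Q\rho_0$ and $\kappa\Gamma_0\le1/8$. The left side of (4) is then at least $\rho_0/4-(R^q+1)\nu$, as required.

For $j\ge1$, subtracting the values at $c_j=1$ and $c_j=0$ gives

$$\partial p_j=A+w,\qquad w=-\Theta(T)+T\sum_{i<j}\delta^ic_i^*+\frac{T\delta^j}2,\qquad|w|\le QR^q.$$

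Changing $c_j$ does not change $G_1,\dots,G_j$. The same difference for $p_j(s')$ is therefore

$$A-\Theta(T+1)+(T+1)\sum_{i<j}\delta^i(c_i^*+G_i)+(T+1)\delta^j\Big(G_j+\frac12\Big).$$

Subtracting $\partial p_j$ gives

$$\partial d_j=-\theta(T)+\sum_{i\le j}\delta^ie_i+\delta^j\Big(\frac12-c_j^*\Big).$$

Since $\kappa A=\theta(T)-\eta$, it follows that

$$\partial d_j+\kappa\,\partial p_j=\delta^j\Big(\frac12-c_j^*\Big)-\sum_{i>j}\delta^ie_i+\kappa w.$$

Each of the last two terms has absolute value at most $\delta^j/8$. The expression is thus at least $\mu$ when $c_j^*=0$, and at most $-\mu$ when $c_j^*=1$. Its product with $c_j-c_j^*$ is at least $\mu\rho_j$. With (3), this proves (4).

Multiply (4) by $\lambda^j$ and sum. As $\Gamma\sum_{j>i}\lambda^j\le\mu\lambda^i/2$, we get

$$(D+\kappa U)(z)-(D+\kappa U)(z^*)\ge\frac\mu2\sum_{j=0}^P\lambda^j\rho_j-2\Gamma\nu(z).\tag{5}$$

If $\nu$ and all $\rho_j$ vanish, then $z=z^*$. Hence $z^*$ is the unique minimizer of $D+\kappa U+3\Gamma\nu$.

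**(d) The three assertions.** On states, $|p-p_0|$ and $|d-d_0|$ are at most $2\lambda\Gamma<1/2$, while $d_0\ge A$. Also $p(s_0)=0$ and $p(s^1)-p(s^0)=\lambda^P\,\partial p_P(s^0)>0$. This proves (ii).

Lemma 2, with $M=3\Gamma$, $\kappa_0=1/A$ and $W=d(s_0)$, proves (i).

For (iii), apply (5) at $s$ and at $\tilde s$, with multipliers $\kappa,\tilde\kappa\in(0,1)$. This gives

$$\tilde\kappa\,\big(p(\tilde s)-p(s)\big)<d(s)-d(\tilde s)<\kappa\,\big(p(\tilde s)-p(s)\big),$$

and both inequalities of (iii) follow. ∎

## 4. Hardness results

### 4.1. THE EXACT COUNT

The embedding shows that the last step of the algorithm can decide the formula.

**THEOREM 4.** *For linear problems, with $k$ given in binary, deciding $K^r\le k$ and deciding $K\le k$ are PSPACE-complete. Hardness holds on instances satisfying both of the following conditions.*

*(i) The two iterations coincide, and every continuous subproblem met has a unique minimizer, which is binary.*

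*(ii) The common count is $k$ or $k+1$.*

*On the same instances, it is PSPACE-hard to find a specified coordinate of the point returned by Algorithm 3.1 of [13].*

*Proof.* Membership is Theorem 2(i). For hardness, take the problem of Theorem 3 with $t_0=0$, $\varepsilon=d(s^1)$ and $k=N$. By induction, both iterations have $t_T=p(s_T)$ for $T\le N+1$.

By Theorem 3(iii), the stopping test holds at a state $s$ exactly when $p(s)\ge p(s^1)$. By Theorem 3(ii), it fails before time $N$ and holds at time $N+1$. At time $N$ it holds exactly when the formula is true. In either case, the coordinate $c_P$ of the returned point is the truth value. ∎

The continuous iteration is a gradient method, which gives the following consequence.

**COROLLARY 1.** *Consider gradient descent $t_{k+1}=t_k-\Phi'(t_k)$, where $\Phi:\mathbb R\to\mathbb R$ is convex and attains its minimum. Let $\Phi'$ be 1-Lipschitz, with $-\Phi'(t)$ given as the value of a parametric linear program. Given $t_0,\varepsilon$ and $k$ in binary, deciding whether $|\Phi'(t_k)|\le\varepsilon$ is PSPACE-hard.*

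*Proof.* Apply Theorem 4 with $\Phi(t)=-\int_0^t\max\{h(u),0\}\,du$. ∎

### 4.2. APPROXIMATE COUNTS

Theorem 2(ii) limits the PSPACE-hard part of the continuous count to a single step. The Boolean Penalty need not be convex, so it can merge the two possible orbits and then repeat the computation.

**THEOREM 5.** *Fix $\gamma\in(0,1)$. Estimating $K^r$ with error $1+\Lambda^{1-\gamma}$ is PSPACE-hard, even for knapsack problems with integer data, $t_0=\bar f$ and $\varepsilon=1/2$.*

*Proof.* Scale the functions $p,d$ of Theorem 3 to integers, and put $E=p(s^1)$. Let $\mathcal B$ consist of the pairs $(p(s),d(s))$ for all states satisfying

$$T<N,\qquad p(s)\ge0,\qquad p(s)+d(s)\le E,$$

together with the extra pair $(p(s^0),E-p(s^0))$.

By Theorem 3(iii), the pairs coming from states form a chain. By Theorem 3(ii), the extra pair has the largest $u$ and the smallest $d$, and its value $u+d=E$ is maximal. So $\mathcal B$ is a chain, and its pairs satisfy $0\le u<u+d\le E$.

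Follow the moves $u\mapsto u+d$ from zero. If the formula is true, we reach $E$ in $N$ steps. If it is false, we reach $p(s^0)$ in $N$ steps and $E$ in one more.

Take $J$ copies of $\mathcal B$. Scale copy $i$ by $E^{J-i}$, and shift its first coordinates by $o_i=\sum_{1\le l<i}E^{J-l+1}$. Add the pair $(o_{J+1},0)$. The moves of copy $i$ lie in $[o_i,o_{i+1}]$ and have lengths between $E^{J-i}$ and $E^{J-i+1}$. The union is therefore a chain.

This chain is the output set of a circuit of size polynomial in $J$ and the formula length, with unused inputs mapped to the last pair. Lemma 4 gives a knapsack problem with $\bar f=0$ and

$$K^r=\begin{cases}JN&\text{if the formula is true,}\\ JN+J&\text{otherwise.}\end{cases}$$

Here $\Lambda\le\ln(2E^J)\le2J\ln E$, and $\ln E$ is polynomially bounded and independent of $J$. Choose a polynomially bounded $J$ with $J^\gamma>6\ln E$. Then $1+\Lambda^{1-\gamma}<J/2$, so the estimate decides the formula. ∎

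The last result shows that the counting oracle in Theorem 2(ii) is needed, even for much larger errors.

**THEOREM 6.** *Fix $\gamma\in(0,1)$. For each of the two penalties, estimating $K_g$ with error $1+\Lambda+K_g^{1-\gamma}$ is #P-hard under polynomial-time Turing reductions. For $h^r$ this holds for knapsack problems.*

*Proof.* Let $C$ be a circuit with $r$ inputs, put $Y=2^r$, and let $\#C$ be its number of accepted inputs. Computing $\#C$ is #P-complete [15]. We may assume $C(0)=0$.

(i) *The Boolean count.* For $0\le y<Y$, put

$$Z=(128Y^2)^{\lceil1/\gamma\rceil},\qquad X=(2ZY)^2,\qquad n_y=Z(2y+1+C(y)).$$

Cut $[yX,(y+1)X]$ into $n_y$ pieces of lengths $\lceil X/n_y\rceil$ or $\lfloor X/n_y\rfloor$, with the longer pieces first. The $n_y$ increase strictly and are at most $2ZY$, so $X/n_y-X/n_{y+1}\ge1$. Hence the lengths are nonincreasing along the whole line.

The pairs (left end, length), together with $(YX,0)$, form a chain computed by a circuit of polynomial size. Lemma 4, with $t_0=0$ and $\varepsilon=1/2$, gives

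$$K^r=\sum_yn_y=Z(Y^2+\#C).$$

Since $\Lambda\le3\ln Z$ and $(K^r)^{1-\gamma}\le Z/64$, the permitted error is less than $Z/2$. The estimate determines $\#C$.

(ii) *The continuous count.* Take the clock with $k_0=r+3$ and $q=2r+3$. Put $Z=2^{k_0}=8Y$. Attach $C$ to the $r$ leading clock inputs, and call its output gate $o$. Let $\sigma=\frac12 3^{-n'}$, where $n'$ is the number of gates.

Put $A=8Y(\psi(0)+1)$, and let $X\ge2R^q$ be an integer chosen below. For $\beta\in\{0,\sigma\}$, form problem (2) with

$$U=X\tau,\qquad D=A+\Psi+\beta z_o,\qquad M=R^q+1,\qquad\kappa_0=1/X,\qquad W=A.$$

Call its continuous penalty $h_\beta$. By Lemmas 1 and 3, the evaluation with time $T$ minimizes $D+\kappa U+M\nu$ for $\kappa=\theta(T)/X$. Lemma 2 gives

$$h_\beta(XT)=A+\psi(T)+\beta C(y),$$

where $y$ denotes the leading clock digits.

For fixed $y$, these $Z$ points of the graph are collinear. By convexity, $h_\beta$ is affine on the interval of length $X(Z-1)$ that they span. Thus $h_\sigma-h_0=\sigma C(y)$ on that interval. The rest of $[0,X(Q-1)]$ has length $X(Y-1)$. By (2), $0\le h_\sigma-h_0\le\sigma$ everywhere.

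Take $t_0=0$ and $\varepsilon=A$. As $C(0)=0$, both problems have $t_\varepsilon=X(Q-1)$. On $[0,t_\varepsilon]$ both penalties lie between $A$ and $A(1+1/(8Y))$. Let $I_0,I_\sigma$ be their integrals from Theorem 1. Integrating $(h_\sigma-h_0)/(h_0h_\sigma)$ gives

$$\left|\frac{A^2(I_0-I_\sigma)}{\sigma X(Z-1)}-\#C\right|\le\frac14.\tag{6}$$

Both problems have $\Lambda<1$ and $K\le XQ$. By Theorem 1(i), estimates of the two counts determine $I_0-I_\sigma$ within $8QX^{1-\gamma}$. Choose $X$ of polynomial length with $X^\gamma>32QA^2/\sigma$. The additional error in (6) is then less than $1/4$, so rounding gives $\#C$. ∎

**REMARK 4.1.**

(1) Binary encoding is essential. If $(f^*-t_0)/\varepsilon$ is polynomially bounded, so is the number of steps.

(2) The theorems concern the course of a particular iteration. The bisection method, Algorithm 3.2 of [13], still finds some $\varepsilon$-optimal point with polynomially many evaluations of $h^r$.

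## 5. Conclusion

The Boolean Penalty iteration keeps only one number, yet on linear data it can decide any problem in PSPACE. This does not rely on hard subproblems, since those of Theorem 4 are solved by linear programming. Integrality matters for approximation: unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$, a counting oracle gives the continuous count within one step but does not give the Boolean count within any constant. Table 1 summarizes Theorems 2 and 4–6.

*Table 1.* Complexity of the iteration count for linear data in binary, with $\gamma\in(0,1)$ fixed. Equivalence is under polynomial-time Turing reductions.

| Permitted error | Continuous count $K$ | Boolean count $K^r$ |
|---|---|---|
| $0$ | PSPACE-equivalent | PSPACE-equivalent |
| from $1$ to $1+\Lambda^{1-\gamma}$ | #P-equivalent | PSPACE-equivalent |
| from $1+\Lambda/2$ to $1+\Lambda+K_g^{1-\gamma}$ | #P-equivalent | #P-equivalent |
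| $\beta K_g$, with $1/\beta$ polynomially bounded | polynomial time | polynomial time with an NP oracle |

We have not settled the Boolean count for errors between the second and third rows, such as $\Lambda/\ln\Lambda$.
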